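# Sequential design for regression on a changing basis with a bounded number of measurements per birth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model gains or loses one function at a time, its later moves are unknown, and a random design has to follow it. For any dictionary and any square integrable signal, we keep the integrated mean square error, at every iteration, within a constant factor of the squared distance to the current model plus the noise variance. The expected number of measurements per added function is bounded, whereas earlier sequential schemes need a number logarithmic in the dimension. Every average rate above one measurement is sufficient, and rate one is not. At a rate $c>2$ the factor is at most $c/(c-2)$. These two upper bounds are existence results; we also give an explicit algorithm with a larger absolute rate. The models must not depend on the design used for estimation, but they may be selected from separate pilot measurements.

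*Key words:* Sequential Optimal Design, Model Selection, Volume Sampling, Stochastic Algorithm

*MSC:* 62K05, 62L05, 41A65

## 1. Introduction

This paper studies how many new measurements are needed when a regression model changes. The question comes from the algorithm of Cohen and Gadat [1]. There, a birth and death chain adds or removes one Schauder function per iteration, and the design receives a single new point. The target is the integrated mean square error of Box and Draper [2]. Consistency is proved in [1] for a fixed model, while the control of the bias and the analysis for a moving model are left open. Behind both problems lies a more basic one: can so few new points keep a design adequate for a model whose future is unknown?

For a fixed model of dimension $p$, much is now understood. Weighted least squares on $O(p\log p)$ independent points comes within a constant factor of the best $L^2$ approximation [3]. Sparsification brings the budget down to $O(p)$ [4, 5], and even to $(1+\delta)p$ [6]. These smaller designs are built for one model and, as noted in [6], are not hierarchical. If an increasing sequence of models is known in advance, one can look ahead and rebuild the design each time the dimension doubles. This is impossible when the next function has not been chosen yet.

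On the sequential side, Arras, Bachmayr and Cohen [7] and Migliorati [8] recycle the old points when the model grows. They need no knowledge of the future, but they use $O(p\log p)$ measurements up to dimension $p$. To our knowledge, this is the best published bound in that setting.

We remove the logarithm, for arbitrary dictionaries and for paths of models that are independent of the design. There are three results.

- Two volume samples and a Poisson sample can follow any birth and death path. For any $c>2$, a birth costs $c$ measurements on average, a death costs none, and the error factor is at most $c/(c-2)$ (Theorem 1).
- An explicit algorithm, made of least squares fits and eigendecompositions, has factor $2$ at an average cost of at most $105$ measurements per birth (Theorem 2).
- An average cost of $1+\delta$ per birth gives a factor depending only on $\delta$ (Theorem 3). No bounded factor is possible at cost $1$.

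Volume sampling goes back to [9]. Dereziński, Warmuth and Hsu [10] combine one volume sample with independent points, and Nouy and Michel [11] propose independent repetitions of it. Their guarantees require $p\log p$ points. Our new ingredients are an inequality that merges two independent fits, an exchange step that updates a design exactly, and a bound on the number of badly observed directions accumulated along a path.

Section 2 fixes the setting. Section 3 describes the procedures and states the theorems, and Section 4 couples them with a stochastic model selection. Section 5 gives three examples that show the limits of such results. The proofs of the theorems are in the appendix.

## 2. Model

### 2.1. Basis expansion

Let $E$ be a standard Borel space with a probability measure $\mu$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The signal $\eta$ is any real element of $L^2(\mu)$. A measurement at $\xi$ returns
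$$y_\xi=\eta(\xi)+\epsilon .$$
The noises are i.i.d., centered, of variance $\sigma^2\ge0$, and independent of the design. A design $\mathbf x$ is a finite family of points. Repeated points count as distinct measurements.

A *model* is a finite dimensional subspace $V\subset L^2(\mu)$, for instance the span of finitely many Schauder functions. We write $P_V$ for the orthogonal projection on $V$. Given an orthonormal basis $\Phi=(\phi_1,\dots,\phi_p)^\top$ of $V$, we identify elements of $V$ with their coefficient vectors and put
$$k_V(\xi)=|\Phi(\xi)|^2,\qquad \int k_V\,d\mu=p .$$
All our points are drawn from laws absolutely continuous with respect to $\mu$, so null sets play no role.

### 2.2. Sequential procedures

A *path* is a sequence of models $(V_n)$ with $V_0=\{0\}$, in which each move is one of the following:

- a *birth*, where $V_{n-1}$ is a hyperplane of $V_n$;
- a *death*, where $V_n$ is a hyperplane of $V_{n-1}$;
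- no change.

Let $b_n$ be the number of births up to iteration $n$. Until Section 4, the path is arbitrary but deterministic.

A *sequential procedure* learns $V_n$ only at iteration $n$. It then draws some new points at random, without using the responses, measures them, and returns an estimate $\hat\eta_n\in V_n$. We denote by $N_n$ the total number of measurements made so far, including those no longer in use.

### 2.3. Integrated mean square error (IMSE)

We set
$$J_n=\mathbb E\|\hat\eta_n-\eta\|^2,\qquad B(V)=\|\eta-P_V\eta\|^2,$$
where the expectation covers both the design and the noise. Every estimate with values in $V_n$ has $J_n\ge B(V_n)$.

We say that a procedure has **cost $c$ and excess $\kappa$** if, for every path, every $n$, every $\eta$ and every noise law,
$$\mathbb E N_n\le c\,b_n \tag{1}$$
and
$$J_n\le B(V_n)+\kappa\,\big(B(V_n)+\sigma^2\big). \tag{2}$$
Inequality (2) controls the whole bias term, with no regularity or boundedness assumption on $\eta$. In particular, noiseless elements of $V_n$ are recovered exactly.

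### 2.4. Elementary designs and estimates

The *volume sample* $\mathrm{Vol}(V)$ consists of $p$ points with joint density $\frac1{p!}\det(\phi_i(\xi_j))^2$ with respect to $\mu^{\otimes p}$. Its mean measure is $k_V\mu$. We write $\mathrm{Poi}(h)$ for the Poisson process with intensity $h\mu$.

A *$\rho$-block* for $V$ is the union of a sample $\mathrm{Vol}(V)$ and an independent sample $\mathrm{Poi}(\rho k_V)$. This is a Poisson version of the design of [10]. The information matrix and the weighted least squares fit of a block $\mathbf x$ are
$$M=\sum_{\xi\in\mathbf x}\frac{\Phi(\xi)\Phi(\xi)^\top}{k_V(\xi)},\qquad 
\tilde\eta=M^{-1}\sum_{\xi\in\mathbf x}\frac{y_\xi\,\Phi(\xi)}{k_V(\xi)} . \tag{3}$$

We also use the Monte Carlo step of [13, 14]. The *correction at rate $\rho$* of an estimate $\bar\eta\in V$ is
$$\bar\eta+\frac1\rho\sum_{\xi\in\Pi}\frac{y_\xi-\bar\eta(\xi)}{k_V(\xi)}\,\Phi(\xi), \tag{4}$$
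where $\Pi\sim\mathrm{Poi}(\rho k_V)$ and its noises are independent of $\bar\eta$.

Volume samples increase with the model.

**Proposition 1 (Lyons [12]).** *If $V$ is a hyperplane of $V'$, there is a pair $(\mathbf s,\mathbf s')$ with $\mathbf s\sim\mathrm{Vol}(V)$, $\mathbf s'\sim\mathrm{Vol}(V')$ and $\mathbf s\subset\mathbf s'$.*

## 3. Updating steps

### 3.1. A design without memory

Fix $c>2$. The design has three independent parts: two volume samples of the current model $V$, and a sample $\mathrm{Poi}((c-2)k_V)$. Consider a move between $V$ and $V'=V\oplus\mathbb R\phi$, with $\phi\perp V$ and $\|\phi\|=1$, so that $k_{V'}=k_V+\phi^2$.

**Step 0.** The three parts are empty.

**Step n, birth $V\to V'$.**

- Add one point to each volume sample, using the conditional law of $\mathbf s'$ given $\mathbf s$ in Proposition 1.
- Add a sample $\mathrm{Poi}((c-2)\phi^2)$ to the third part.

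**Step n, death $V'\to V$.**

- Remove one point from each volume sample, using the conditional law of $\mathbf s$ given $\mathbf s'$.
- Remove each point $\xi$ of the third part independently, with probability $\phi(\xi)^2/k_{V'}(\xi)$.

**Theorem 1.** *Let $c>2$. Along any deterministic path, each birth requires $2+\mathrm{Poisson}(c-2)$ new measurements and each death requires none. The law of the current design depends only on $V_n$, and its mean size is $c\dim V_n$. There is an estimate based on the current design, linear in the responses and not depending on $\sigma$, that satisfies (2) with*
$$\kappa=\min\Big\{\frac{2}{c-2},\ \frac1{(\sqrt c-\sqrt2)^2}\Big\}.$$

For example, four measurements per birth on average give $J_n\le 2B(V_n)+\sigma^2$ at every iteration.

The fit on a single block can be very poor in a few directions. The proof shows that two independent blocks are rarely poor in the same directions, and it merges the two fits with matrix weights.

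**Remark 1.** These weights come from a minimax argument, and Proposition 1 is also an existence statement. We do not claim an efficient implementation of Theorem 1. The next paragraph avoids both tools.

### 3.2. An explicit algorithm

If we give up the absence of memory, it is enough to treat births. The space $W=V_1+\dots+V_n$ gains at most one dimension per birth. If $\hat\eta\in W$ satisfies (2)  for $W$, then $P_{V_n}\hat\eta$ satisfies it for $V_n$, because
$$\|P_{V_n}\hat\eta-P_{V_n}\eta\|\le\|\hat\eta-P_W\eta\|\quad\text{and}\quad B(W)\le B(V_n).$$
In the rest of Section 3 we therefore consider $W_p=\mathrm{Span}(\phi_1,\dots,\phi_p)$, where the orthonormal functions $\phi_p$ are revealed one at a time.

#### 3.2.1. The exchange step

Let $V'=V\oplus\mathbb R\phi$ as above and $h=k_{V'}$. For a design $\mathbf x$, put
$$\langle u,v\rangle_{\mathbf x}=\sum_{\xi\in\mathbf x}\frac{u(\xi)v(\xi)}{h(\xi)} .$$
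Let $g_{\mathbf x}$ be $\phi$ minus its least squares fit in $V$ for this scalar product. Define
$$s(\mathbf x)=\langle g_{\mathbf x},g_{\mathbf x}\rangle_{\mathbf x},\qquad a_{\mathbf x}=\phi\, g_{\mathbf x},$$
and let $a^+_{\mathbf x},a^-_{\mathbf x}$ be the positive and negative parts of $a_{\mathbf x}$.

Start from a $1$-block for $V$ and add a sample $\mathrm{Poi}(\phi^2)$. Then repeatedly choose one of the following actions, with probability proportional to its weight:

- *insert* a point $\xi$, with weight $a^+_{\mathbf x}(\xi)\,\mu(d\xi)$;
- *delete* a point $\xi\in\mathbf x$, with weight $a^-_{\mathbf x}(\xi)/h(\xi)$;
- *stop*, with weight $s(\mathbf x)$.

**Proposition 2.** *This chain stops almost surely, and its final state is a $1$-block for $V'$. On average it makes fewer than $5/4$ insertions and fewer than $1/4$ deletions.*

#### 3.2.2. Badly observed directions

Let $\mathbf z_p$ be a $\rho$-block for $W_p$, with information matrix $M_p$ and fit $\tilde\eta_p$. Fix $L>0$. We build increasing subspaces $U_p\subset W_p$, starting from $U_0=\{0\}$.

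At dimension $p$, restrict the quadratic form of $M_p^{-1}$ to $W_p\ominus U_{p-1}$. The space $U_p$ is spanned by $U_{p-1}$ and the eigenvectors of this restriction whose eigenvalue exceeds $L$. It does not depend on the responses.

**Proposition 3.** *Let $0<\rho\le1$. Assume that, for every $p$, the expected number of points of $\mathbf z_{p-1}$ absent from $\mathbf z_p$ is at most $r\le 1/4$. Then*
$$\mathbb E\dim U_p\le p\Big(r+\frac{\log(25/\rho)}{\log(1+L)}\Big), \tag{5}$$
$$\mathbb E\,\mathrm{dist}(\eta-\tilde\eta_p,U_p)^2+\sigma^2\le(1+L)\big(B(W_p)+\sigma^2\big). \tag{6}$$

What a block fails to estimate is thus a problem of the same kind, on a path that grows more slowly.

#### 3.2.3. The recursion

The procedure $\mathcal P$ maintains three objects along $(W_p)$, using independent sources of randomness:

1. a $1$-block $\mathbf z_p$, updated by the exchange step, together with its spaces $U_p$ for $L=624$;
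2. a copy of $\mathcal P$ run along $(U_p)$, each new eigenvector being a birth;
3. six samples $\mathrm{Poi}(4k_{W_p})$, each of which receives $\mathrm{Poi}(4\phi_p^2)$ at a birth.

To estimate $\eta$, first compute $\tilde\eta_p$. Add to it the estimate of $\eta-\tilde\eta_p$ given by the copy, whose responses are replaced by $y_\xi-\tilde\eta_p(\xi)$. Then apply the correction (4) successively with the six Poisson samples. A copy that has received no birth measures nothing and returns $0$.

**Theorem 2.** *Along any deterministic path, the recursion has almost surely finite depth at each iteration, and $\mathcal P$ has cost $105$ and excess $1$.*

The design is updated with a bounded average number of operations per birth. Each operation is an orthonormalization, a least squares fit, an eigendecomposition of order at most $p$, or the integration and sampling of a density $(uv)^+$ with $u,v\in W_p$. We have not optimized the constant $105$.

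### 3.3. Nearly one measurement per birth

Let $0<\delta\le1$. We now maintain a $(\delta/2)$-block, updated by Proposition 1 and by Poisson additions, so that no point is ever removed. We build its spaces $U_p$ with $1+L=(50/\delta)^{210/\delta}$ and run $\mathcal P$ along them. The estimate is $\tilde\eta_p$ plus the estimate of $\eta-\tilde\eta_p$ given by $\mathcal P$.

**Theorem 3.** *Along any deterministic path, this procedure has cost $1+\delta$ and excess $2(50/\delta)^{210/\delta}$.*

Together with Section 5.1, this shows that **a procedure of cost $c$ with finite excess, uniformly over dictionaries, exists if and only if $c>1$.**

## 4. Stochastic Model Selection

Let the models be spans of finite subsets of a countable dictionary. Suppose that the path is produced by any randomized rule that makes its own *pilot* measurements. One example is the simulated annealing of [1], which uses one measurement per iteration. An initial model of dimension $p$ counts as $p$ births.

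We feed the selected models to one of the procedures of Section 3, and we do not show its points or responses to the rule.

**Corollary 1.** *At every iteration $n$,*
$$\mathbb E\big[\|\hat\eta_n-\eta\|^2\ \big|\ (V_j)_{j\ge0}\big]\le B(V_n)+\kappa\big(B(V_n)+\sigma^2\big),$$
*and the expected number of non-pilot measurements is at most $c\,\mathbb Eb_n$.*

*Proof.* The path is independent of the randomness and the noises of the procedure. Condition on it and apply the corresponding theorem. □

The corollary makes no claim on the quality of the selected model. It shows that, whatever the cooling schedule, the design keeps pace with the selection.

**Remark 2.** To make the noise term vanish, let $c=c_n$ increase deterministically in Theorem 1, by adding a sample $\mathrm{Poi}((c_n-c_{n-1})k_{V_n})$ at each iteration. For a deterministic path without deaths, with $p_n=\dim V_n$, we then have $\mathbb EN_n=c_np_n$ and
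$$J_n\le(1+o(1))\Big(B(V_n)+\frac{\sigma^2p_n}{\mathbb EN_n}\Big)$$
as soon as $c_n\to\infty$, however slowly. The $o(1)$ depends only on $c_n$.

## 5. Examples

### 5.1. One measurement per birth, or one volume sample

Let $\mu$ be uniform on $p+1$ points and let $V$ be the space of functions with zero sum, reached by $p$ births. Take $\sigma=0$. This is the standard hard instance for interpolation; see [18].

A procedure with finite excess recovers every element of $V$ almost surely. It cannot leave two points $u,u'$ unmeasured, since it could not then distinguish $0$ from $\mathbf 1_u-\mathbf 1_{u'}$.

If it leaves one point $u$ unmeasured, the signal $\eta=1$ gives the same data as $1-(p+1)\mathbf 1_u\in V$. The squared error is then $p+1$, whereas $B(V)=1$. At cost $1$, exactly one point is unmeasured almost surely, so $\kappa\ge p$.

A single $\rho$-block leaves a point unmeasured with probability at least $e^{-\rho}$. Every estimate based on it therefore has $1+\kappa\ge(p+1)e^{-\rho}$. So one volume sample needs order $p\log p$ additional Poisson points, while by Theorem 1 two volume samples need only $O(p)$.

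### 5.2. The noise term

Let $V$ consist of the step functions on $p$ cells of equal measure, and let the noise be Gaussian. If cell $j$ receives $m_j$ points, Gaussian priors on $V$ with variance tending to infinity give
$$\sup_{\eta\in V}J\ \ge\ \frac{\sigma^2}p\sum_j\mathbb E\frac1{m_j}\ \ge\ \frac{\sigma^2}c .$$
Hence $\kappa\ge1/c$, and the excess in Theorem 1 is asymptotically optimal as $c\to\infty$.

### 5.3. Paths that depend on the design

The independence assumed in Section 4 cannot simply be dropped. Consider a procedure that draws points only at births, and at most $c$ on average given the past.

Let $E$ be a uniform grid with $p$ rows and $m$ columns, and let $\sigma=0$. Take $\eta=v+\psi$, where $v$ is an independent random sign on each row and $\psi$ is an independent random sign at each point.

The first $p$ births are the indicators of the rows. Let $F$ be the set of points measured by then. The last move adds $\psi\mathbf 1_{E\setminus F}$ to the model, which gives $\mathbb EB\le\mathbb E\mu(F)\le c/m$.

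By Jensen's inequality, the expected fraction of rows in which all responses on $F$ vanish is at least $2^{-c}$. On average, the last birth puts a new point in at most $c$ rows. On the remaining rows of this kind, the sign $v$ is still uniform given all the available information. The mean error is therefore at least $2^{-c}-c/p-c/m$. For any fixed $\kappa$, this contradicts (2) when $p$ and $m$ are large.

## 6. Conclusion

Following an unknown path of models, independent of the design, costs only a bounded average number of measurements per birth. The threshold is exactly one.

Several questions remain. The dependence on $\delta$ in Theorem 3 is probably far from optimal. We do not know whether a design without memory can have cost below $2$, nor whether plain weighted least squares has bounded excess on the design of Theorem 1. It would also be useful to identify selection rules that can safely share their measurements with the estimate.

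## 7. Appendix

We use the Mecke formula for Poisson processes [19, Chapter 4]. The notation $\mathbf x+\xi$ means that the point $\xi$ is added to $\mathbf x$. The first lemma is a Poisson form of determinantal identities from [10].

**Lemma 1.** *Let $\dim V=p$, let $h\ge k_V$ be integrable, and let $\rho>0$. Let $\mathbf x$ be the union of independent samples $\mathrm{Vol}(V)$ and $\mathrm{Poi}(\rho h)$, and put $M=\sum_{\xi\in\mathbf x}\Phi(\xi)\Phi(\xi)^\top/h(\xi)$.*

*(i) The law of $\mathbf x$ has density $\rho^{-p}\det M$ with respect to the law $\mathbb Q$ of $\mathrm{Poi}(\rho h)$.*

*(ii) $\mathbb E M^{-1}\preceq \rho^{-1}I$.*

*(iii) If $h=k_V$, the error $e=\tilde\eta-P_V\eta$ of the fit (3) satisfies $\mathbb E\, e^\top Me\le B(V)+\sigma^2$.*

*Proof.* Write $\langle u,v\rangle_{\mathbf x}=\sum_{\xi\in\mathbf x} u(\xi)v(\xi)/h(\xi)$. For $\psi_1,\dots,\psi_m\in L^2(\mu)$ and $F\ge0$, the Cauchy–Binet and Mecke formulas give
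$$\mathbb E_{\mathbb Q}\big[F(\mathbf x)\det(\langle\psi_i,\psi_j\rangle_{\mathbf x})\big]
=\frac{\rho^m}{m!}\int_{\{h>0\}^m}\mathbb E_{\mathbb Q}F(\mathbf x+\xi_1+\dots+\xi_m)\,\det(\psi_i(\xi_j))^2\,d\mu^{\otimes m}.$$
Taking $\psi_i=\phi_i$ proves (i). Taking $F=1$ gives
$$\mathbb E_{\mathbb Q}\det(\langle\psi_i,\psi_j\rangle_{\mathbf x})=\rho^m\det\Big(\int_{h>0}\psi_i\psi_j\,d\mu\Big). \tag{7}$$

For a unit vector $u$, the number $u^\top\mathrm{adj}(M)u$ is the determinant of $M$ restricted to $u^\perp$. By (7), its mean under $\mathbb Q$ is $\rho^{p-1}$. By (i),
$$\mathbb E\,u^\top M^{-1}u=\rho^{-p}\,\mathbb E_{\mathbb Q}\big[u^\top\mathrm{adj}(M)u\ \mathbf 1_{\det M>0}\big]\le\rho^{-1},$$
which is (ii).

For (iii), enlarge $E$ to $E\times\mathbb R$, the second coordinate being the noise. Then $g=\eta-P_V\eta+\epsilon$ is a fixed function orthogonal to $V$, and $e$ is its least squares fit. Put $\gamma=\int_{h>0}g^2\le B(V)+\sigma^2$.

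The mean measure of the block gives $\mathbb E\langle g,g\rangle_{\mathbf x}=(1+\rho)\gamma$. The residual sum of squares $\langle g-e,g-e\rangle_{\mathbf x}$ is the empirical Gram determinant of $(\phi_1,\dots,\phi_p,g)$ divided by $\det M$. This Gram determinant vanishes whenever $\det M$ does. So (i) and (7) show that the residual sum of squares has mean $\rho\gamma$. By Pythagoras, $\mathbb E\,e^\top Me=\gamma$. □

**Lemma 2.** *If $\bar\eta\in V$ has IMSE $\bar J$, its correction at rate $\rho$ has IMSE at most $B(V)+(\bar J+\sigma^2)/\rho$.*

*Proof.* Given $\bar\eta$, the vector (4) has mean $P_V\eta$. By the variance formula for Poisson sums, its total variance is
$$\frac1\rho\int_{k_V>0}\big((\eta-\bar\eta)^2+\sigma^2\big)\,d\mu .\qquad\square$$

The next lemma is the main point of Theorem 1. Its proof uses the parallel sum of matrices [15].

**Lemma 3.** *Let $\mathbf x_1,\mathbf x_2$ be independent $\rho$-blocks for $V$, with fits $\tilde\eta_1,\tilde\eta_2$. There is a measurable matrix function $A=A(\mathbf x_1,\mathbf x_2)$ such that, for all $\eta$ and $\sigma$,*
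$$\mathbb E\|A\tilde\eta_1+(I-A)\tilde\eta_2-P_V\eta\|^2\le\frac{B(V)+\sigma^2}{\rho}.$$

*Proof.* Let $M_j$ be the information matrices and $e_j=\tilde\eta_j-P_V\eta$. The left side is
$$\mathcal R(A,\theta)=\mathbb E|Ae_1+(I-A)e_2|^2 .$$
It depends on the signal and the noise only through $\theta=(\eta-P_V\eta,\sigma)$. By homogeneity, we may restrict to the set $\Theta$ on which $B(V)+\sigma^2=1$.

*First step: a fixed prior.* Let $\theta$ be drawn from a finitely supported law $\pi$ on $\Theta$, independently of the designs. The matrix $\Gamma_j=\mathbb E[e_je_j^\top\mid\mathbf x_1,\mathbf x_2]$ is a function of $\mathbf x_j$ alone. By Lemma 1(iii), $\mathbb E\,\mathrm{Tr}(M_j\Gamma_j)\le1$.

For $\tau>0$, put
$$R_j=(\Gamma_j+\tau I)^{1/2},\qquad S=R_1+R_2,\qquad D=R_1-R_2,\qquad A=R_2S^{-1}.$$
Then
$$AR_1=(I-A)R_2=H:=\tfrac14(S-DS^{-1}D).$$
The matrix $H$ equals $(R_1^{-1}+R_2^{-1})^{-1}$, so $0\preceq 4H\preceq S$.

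Given the designs, each of $Ae_1$ and $(I-A)e_2$ has second moment at most $\mathrm{Tr}H^2$. Their sum therefore has second moment at most
$$4\,\mathrm{Tr}H^2\le\mathrm{Tr}(HS)=\tfrac14\big(\mathrm{Tr}S^2-\mathrm{Tr}(DS^{-1}DS)\big).$$
In an eigenbasis of $S$, with eigenvalues $s_i$, the symmetry of $D$ gives
$$\mathrm{Tr}(DS^{-1}DS)=\sum_{i,l}D_{il}^2\,\frac{s_i}{s_l}\ge\mathrm{Tr}D^2 .$$
The second moment is thus at most $\frac14(\mathrm{Tr}S^2-\mathrm{Tr}D^2)=\mathrm{Tr}(R_1R_2)$.

We now cross the two information matrices:
$$\begin{aligned}\mathrm{Tr}(R_1R_2)&=\mathrm{Tr}\big[(M_1^{1/2}R_1M_2^{-1/2})(M_2^{1/2}R_2M_1^{-1/2})\big]\\
&\le\tfrac12\mathrm{Tr}(R_1M_1R_1M_2^{-1})+\tfrac12\mathrm{Tr}(R_2M_2R_2M_1^{-1}).\end{aligned}$$
The matrix $R_1M_1R_1$ is independent of $M_2$, and symmetrically. By Lemma 1(ii) and $\mathbb E\,\mathrm{Tr}M_j=(1+\rho)p$,
$$\int\mathcal R(A,\theta)\,d\pi(\theta)\le\frac{\mathbb E\,\mathrm{Tr}(M_1R_1^2)}{\rho}\le\frac{1+\tau(1+\rho)p}{\rho}.$$
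Hence $\inf_A\int\mathcal R(A,\theta)\,d\pi\le1/\rho$.

*Second step: finitely many parameters.* Fix $\theta_1,\dots,\theta_m\in\Theta$ and $t>1/\rho$. Consider
$$\mathcal K=\{z\in\mathbb R^m:\ \exists A,\ \mathcal R(A,\theta_i)\le z_i\text{ for all }i\}.$$
This set is convex, and it is nonempty by the first step.

Suppose that it misses $(-\infty,t)^m$. Separation then gives a probability vector $\pi$ with $\sum\pi_iz_i\ge t$ on $\mathcal K$. Apply the first step to the mixture of $\pi$ with a small multiple of the uniform law. This yields a point of $\mathcal K$ with $\sum\pi_iz_i<t$, a contradiction. So one $A$ satisfies $\mathcal R(A,\theta_i)\le t$ for all $i$.

*Third step: compactness.* Let $\theta_*=(0,1)$ be the pure noise parameter, and let $\Sigma_1$ be the covariance of $e_1$ given $\mathbf x_1$ under $\theta_*$. It is almost surely positive definite. Let $\mathcal H$ be the Hilbert space of matrix functions with squared norm $\mathbb E\,\mathrm{Tr}(A\Sigma_1A^\top)$.

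Under $\theta_*$, the two errors are conditionally independent and centered, so $\mathcal R(A,\theta_*)\ge\|A\|_{\mathcal H}^2$.

The sets $\{A\in\mathcal H:\mathcal R(A,\theta)\le t\}$, for $\theta\in\Theta$ and $t>1/\rho$, are convex. They are closed by Fatou's lemma, hence weakly closed. Those with $\theta=\theta_*$ are bounded, hence weakly compact. By the second step, with $\theta_*$ included, the family has the finite intersection property. Any $A$ in the intersection proves the lemma. □

**Proof of Proposition 1.** For finite $E$, Lyons [12, Theorem 6.2] proves that the determinantal law of a subspace is stochastically dominated by that of any larger subspace. Strassen's theorem turns this into the required coupling.

We recall the passage to general $E$, which we may take to be $[0,1]$. Replace the basis functions by their $\mu$-averages on the dyadic cells of generation $j$. For large $j$ they remain independent. The finite case, followed by drawing each point from $\mu$ within its cell, gives a coupling for these step functions.

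Represent this coupling as a law on $[0,1]^{p+1}$, with $\mathbf s$ in random order followed by the added point. As $j\to\infty$, both volume densities converge in $L^1$. Any weak limit point of these laws is therefore a coupling for $V$ and $V'$. □

**Proof of Theorem 1.** Poisson superposition and thinning, together with Proposition 1, show by induction that the three parts remain independent and have the stated laws for $V_n$. The responses are never used, so the noises of the current points are independent of the design. The counts follow from $\int\phi^2d\mu=1$.

Split the Poisson part at random into two halves. This gives two independent $\rho$-blocks with $\rho=(c-2)/2$, and Lemma 3 yields $\kappa=2/(c-2)$.

Alternatively, put $c_1=\sqrt{2c}\in(2,c)$. Split the Poisson part into three samples, with rates $(c_1-2)/2$, $(c_1-2)/2$ and $c-c_1$. Lemma 3 gives an estimate with
$$\bar J+\sigma^2\le\frac{c_1}{c_1-2}\big(B(V_n)+\sigma^2\big).$$
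Correct it with the third sample. By Lemma 2, the excess is at most
$$\frac{c_1}{(c_1-2)(c-c_1)}=\frac1{(\sqrt c-\sqrt2)^2}.\qquad\square$$

**Proof of Proposition 2.** We exhibit a flow from the initial law to the target law. Turning such a flow into a stopping rule is a classical device; see [16].

Let $\mathbb Q$ be the law of $\mathrm{Poi}(h)$. Let $M(\mathbf x)$ be the information matrix for $V$ with weights $1/h$, and put $\Delta(\mathbf x)=\det M(\mathbf x)$. By Lemma 1(i), the chain starts from the law $\nu=\Delta\,\mathbb Q$. The corresponding determinant for $V'$ is $s\Delta$, so a $1$-block for $V'$ has law $s\nu$.

When $\Delta(\mathbf x)>0$, put $d_{\mathbf x}(\xi)=\Phi(\xi)^\top M(\mathbf x)^{-1}\Phi(\xi)/h(\xi)$. The rank one update formulas give
$$\Delta(\mathbf x+\xi)=(1+d_{\mathbf x}(\xi))\,\Delta(\mathbf x),\qquad g_{\mathbf x+\xi}(\xi)=\frac{g_{\mathbf x}(\xi)}{1+d_{\mathbf x}(\xi)} . \tag{8}$$
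If $\Delta(\mathbf x)=0<\Delta(\mathbf x+\xi)$, some element of $V$ vanishes on $\mathbf x$ but not at $\xi$, so $g_{\mathbf x+\xi}(\xi)=0$. Such a point $\xi$ is never deleted, and the chain stays in $\{\Delta>0\}$.

In all cases, $\Delta(\mathbf x+\xi)\,a_{\mathbf x+\xi}(\xi)=\Delta(\mathbf x)\,a_{\mathbf x}(\xi)$, each product being $0$ when its determinant is. By the Mecke formula, for $F\ge0$,
$$\mathbb E_\nu\sum_{\xi\in\mathbf x}\frac{a^\pm_{\mathbf x}(\xi)}{h(\xi)}F(\mathbf x-\xi,\mathbf x)=\mathbb E_\nu\int a^\pm_{\mathbf x}(\xi)\,F(\mathbf x,\mathbf x+\xi)\,d\mu(\xi). \tag{9}$$

Set $\alpha_\pm=\int a^\pm_{\mathbf x}\,d\mu$ and $\beta_\pm=\sum_{\xi\in\mathbf x}a^\pm_{\mathbf x}(\xi)/h(\xi)$. Then (9) gives $\mathbb E_\nu\alpha_\pm=\mathbb E_\nu\beta_\pm$. Since $\phi$ is orthogonal to $V$ in $L^2(\mu)$, and $g_{\mathbf x}$ is orthogonal to $V$ for $\langle\cdot,\cdot\rangle_{\mathbf x}$,
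$$\alpha_+-\alpha_-=1,\qquad\beta_+-\beta_-=s .$$
The total weight of the actions is therefore
$$w=s+\alpha_++\beta_-=1+\alpha_-+\beta_+ .$$

We next bound the mass of the flow. By the Mecke formula and (8),
$$1=\mathbb E_\nu s=\mathbb E_\nu\int\frac{g_{\mathbf x}^2}{1+d_{\mathbf x}}\,d\mu .$$
By Lemma 1(ii), $\mathbb E_\nu d_{\mathbf x}(\xi)\le1$. The Cauchy–Schwarz inequality gives
$$\mathbb E_\nu(\alpha_++\alpha_-)\le\Big(\mathbb E_\nu\!\int\frac{g_{\mathbf x}^2}{1+d_{\mathbf x}}d\mu\Big)^{1/2}\Big(\mathbb E_\nu\!\int\phi^2(1+d_{\mathbf x})\,d\mu\Big)^{1/2}\le\sqrt2 .$$
Thus $\mathbb E_\nu\alpha_-\le(\sqrt2-1)/2<1/4$ and $\mathbb E_\nu\alpha_+<5/4$. In particular, the measure $w\nu$ is finite.

Let $T$ be the sub-Markov kernel of insertions and deletions. By (9), $(w\nu)T=(\beta_++\alpha_-)\nu$, that is,
$$w\nu=\nu+(w\nu)T .$$
Iterating this identity shows that the occupation measure $G=\sum_{j\ge0}\nu T^j$ satisfies $G\le w\nu$. It is finite, so the chain stops almost surely.

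The final law is $(s/w)\,G\le s\nu$. Both sides are probability measures, so they are equal. The expected numbers of insertions and deletions are $\int(\alpha_+/w)\,dG\le\mathbb E_\nu\alpha_+$ and $\int(\beta_-/w)\,dG\le\mathbb E_\nu\alpha_-$. □

**Proof of Proposition 3.** Put $Z_p=M_p^{-1}$, and let $P$ be the projection on $W_p\ominus U_p$. By construction, $PZ_pP\preceq L\,I$. For $e=\tilde\eta_p-P_{W_p}\eta$, it follows that
$$|Pe|^2=|PZ_p^{1/2}M_p^{1/2}e|^2\le L\,e^\top M_pe .$$
Since $\mathrm{dist}(\eta-\tilde\eta_p,U_p)^2=B(W_p)+|Pe|^2$, Lemma 1(iii) gives (6).

For (5) we use a truncated log-determinant potential, in the spirit of [17]. For $Z\succeq0$ and a subspace $U$, let $\lambda_j$ be the eigenvalues of the restriction of the form $Z$ to $U^\perp$, and set
$$\Psi(Z,U)=\sum_j\log\big(1+\min(\lambda_j,L)\big).$$
Padding $Z$ with zeros does not change $\Psi$. If $0\preceq Z\preceq Z'$, then
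$$0\le\Psi(Z',U)-\Psi(Z,U)\le\min\Big\{\log\frac{\det(I+Z')}{\det(I+Z)},\ \ \mathrm{rank}(Z'-Z)\log(1+L)\Big\}. \tag{10}$$
The lower bound and the rank bound follow from monotonicity and interlacing of eigenvalues. For the determinant bound, note first that removing the truncation can only increase the difference. Next, $\det(I+Z)$ is the determinant of its restriction to $U^\perp$ times that of a Schur complement, and this Schur complement increases with $Z$.

Fix $p$, write $k_p=k_{W_p}$, and let $\Phi=(\phi_1,\dots,\phi_{p-1})^\top$. Let $\mathbf z^+$ be $\mathbf z_p$ together with the $r_p$ points of $\mathbf z_{p-1}$ that were removed. Let $M^+$ be the information matrix of $\mathbf z^+$ for $W_p$, with weights $1/k_p$. Let $M^-$ be its upper left block of order $p-1$, and let $Z^+=(M^+)^{-1}$. Finally, put
$$C=M_{p-1}+\sum_{\xi\in\mathbf z^+\setminus\mathbf z_{p-1}}\frac{\Phi(\xi)\Phi(\xi)^\top}{k_p(\xi)} .$$

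We have $C\succeq M_{p-1}$, and $C\succeq M^-$ because $k_p\ge k_{p-1}$. After padding with zeros, $(M^-)^{-1}\preceq Z^+$. Therefore
$$Z_{p-1}\succeq C^{-1},\qquad C^{-1}\preceq Z^+\preceq Z_p,\qquad\mathrm{rank}(Z_p-Z^+)\le r_p .$$
By (10),
$$\Psi(Z_p,U_{p-1})-\Psi(Z_{p-1},U_{p-1})\le\log\Omega_p+r_p\log(1+L), \tag{11}$$
where
$$\Omega_p=\frac{\det(I+Z^+)}{\det(I+C^{-1})}=\frac{\det(I+M^+)}{\det(I+C)}\cdot\frac{\det C}{\det M^-}\cdot\frac{\det M^-}{\det M^+}.$$

We bound the three factors in turn.

- By Fischer's inequality and $\phi_p^2\le k_p$, the first is at most $1+M^+_{pp}\le1+(M_p)_{pp}+r_p$. The mean of this bound is at most $2+\rho+r$.
- The matrices $C$ and $M^-$ differ only in the weights of the points of $\mathbf z_{p-1}$. By the Cauchy–Binet formula, the second factor is at most $\prod_{\xi\in\mathbf z_{p-1}}k_p(\xi)/k_{p-1}(\xi)$. Its logarithm is at most $\sum_{\xi\in\mathbf z_{p-1}}\phi_p(\xi)^2/k_{p-1}(\xi)$, whose mean is at most $1+\rho$.
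- The third equals $Z^+_{pp}\le(Z_p)_{pp}$. By Lemma 1(ii), its mean is at most $1/\rho$.

Jensen's inequality gives
$$\mathbb E\log\Omega_p\le\log\frac{(2+\rho+r)\,e^{1+\rho}}{\rho}\le\log\frac{25}\rho .$$

Replacing $U_{p-1}$ by $U_p$ lowers $\Psi(Z_p,\cdot)$ by exactly $\log(1+L)$ for each added eigenvector. The potential starts at $0$ and is nonnegative. Summing (11) gives
$$\log(1+L)\dim U_p\le\sum_{q\le p}\big(\log\Omega_q+r_q\log(1+L)\big),$$
and (5) follows by taking expectations. □

**Proof of Theorem 2.** By Proposition 2, we may use Proposition 3 with $\rho=1$, $r=1/4$ and $1+L=625$. This gives $\mathbb E\dim U_p\le3p/4$.

Given the higher levels of the recursion, each copy runs along a deterministic path. The expected dimension at depth $j$ is therefore at most $(3/4)^jp$. So the depth is almost surely finite, and the expected number of births over all levels is at most $4p$.

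At its own level, a birth costs on average at most $1+5/4+24=105/4$ measurements. The total cost is thus at most $105p$.

For the error, truncate the recursion at depth $m$ by letting the copy at that depth return the exact orthogonal projection of its signal. We show by induction on $m$ that, for every path and signal,
$$J+\sigma^2\le2\mathcal E,\qquad\text{where }\mathcal E=B(W_p)+\sigma^2 .$$
The case $m=0$ is clear.

For the induction step, condition on the blocks $\mathbf z_1,\dots,\mathbf z_p$ and their noises. The copy then faces a fixed path and the fixed signal $\eta-\tilde\eta_p$. By the induction hypothesis and (6), the estimate before correction satisfies $J+\sigma^2\le1250\,\mathcal E$.

By Lemma 2, each correction replaces a bound $x$ on $J+\sigma^2$ by $\mathcal E+x/4$. After six corrections,
$$J+\sigma^2\le\Big(\frac43+\frac{1250}{4^6}\Big)\mathcal E\le2\mathcal E .$$

Almost surely, the truncated estimate equals the actual one for all large $m$. Fatou's lemma gives $J\le 2B(W_p)+\sigma^2$, which is excess $1$. The reduction at the start of Section 3.2 extends this to paths with deaths. □

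**Proof of Theorem 3.** The block costs $(1+\delta/2)p$ measurements on average. Proposition 3, with $\rho=\delta/2$ and $r=0$, gives $\mathbb E\dim U_p\le\delta p/210$. By Theorem 2, the copy of $\mathcal P$ costs at most $\delta p/2$ on average. The total is at most $(1+\delta)p$.

Condition on the blocks and their noises. Theorem 2 and (6) give
$$J+\sigma^2\le2(1+L)\big(B(W_p)+\sigma^2\big),$$
so the excess is at most $2(1+L)=2(50/\delta)^{210/\delta}$. Paths with deaths are handled as in Theorem 2. □
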